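# THE OPTIMAL TIME STEP FOR EXPLICIT DESCENT METHODS ON WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point method decreases the objective even for long time steps, but in practice each step is approximated using finitely many gradients. We determine exactly the longest time step for which an explicit Runge–Kutta method with $s$ gradient evaluations can guarantee descent for all $c$-weakly convex functions with one-sided $L$-Lipschitz gradient, in all dimensions. For convex functions the answer is $(s-1+\sqrt2)^2/L$, asymptotically half of the Chebyshev bound for quadratics. For every $c\ge0$ the answer has a closed form and is attained by a two-term recursion. For time steps $\lambda$ with $c\lambda\le1$ we also construct explicit descent methods of any fixed order which use $O(1+\sqrt{\lambda L})$ gradients per step.

2020 *Mathematics Subject Classification.* 65K10, 65L06, 65L20, 90C26.

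*Key words and phrases.* Weak convexity, Moreau envelope, proximal point method, stabilized Runge–Kutta method, energy dissipation.

## 1. Introduction

Ill-conditioned optimization problems and discretized parabolic equations both lead to stiff gradient flows

$$\dot X(t)=-\nabla f(X(t)). \tag{GF}$$

A basic requirement on a discretization of (GF) is that it should not increase $f$. Suppose that the curvature of $f$ lies between $-c$ and $L$. Gradient descent meets the requirement for time steps $\lambda\le 2/L$. Hoheisel, Laborde and Oberman [HLO20, Proposition 4.1] showed that the $\theta$-method, which interpolates between gradient descent and the proximal point method, meets it when

$$\lambda\le\frac{2}{L(1-\theta)^2+c\theta^2}. \tag{1}$$

The best $\theta$ allows $\lambda=2/L+2/c$. This step is implicit, and the experiments in [HLO20] replace the proximal step by 10 or 20 gradient evaluations. An implicit step approximated by a fixed number of gradient or momentum iterations, with preset parameters, is an explicit Runge–Kutta method. So the question behind a fair comparison with gradient descent is this: *how long a time step can be taken with $s$ gradients if descent is to be guaranteed?*

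For convex quadratics the answer is the classical Chebyshev bound $2s^2/L$, see [HW96, Section IV.2]. It underlies the explicit stabilized methods, which are also applied to nonlinear gradient flows such as phase field equations [TAB26]. Their nonlinear theory is much less complete. In [EVVZ21] Chebyshev methods are analyzed as optimizers for quadratics and perturbations of quadratics. In [SZ20] it is shown that a Runge–Kutta method can fail to be contractive on convex functions for every time step. Energy dissipation is known for various implicit methods [HL14], [ZEG20].

In this paper we answer the question for all $s\ge1$, $c\ge0$ and $L>0$, for methods with fixed coefficients and with no restriction on the dimension. Put $\rho=c/(c+L)$. The longest time step is $\Lambda_s(\rho)/L$, where

$$\Lambda_s(0)=(s-1+\sqrt2)^2,\qquad \Lambda_s(\rho)=2+\frac{2(s-1)}{\rho}-\Big(\frac{\sqrt{2-\rho}}{\rho}-1\Big)^2\big(1-(1-\rho)^{s-1}\big)\quad(\rho>0). \tag{2}$$

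Theorem 3.3 gives a method which attains this value, and Theorem 4.4 shows that no method exceeds it. The step grows quadratically in $s$ until $s$ is of order $1/\rho$. For $c>0$, the time gained by one more gradient evaluation increases to $2/L+2/c$, which is the whole implicit step allowed by (1).

We then show that quadratic growth is compatible with any order of accuracy (Theorem 5.2). If $c\lambda\le1$, an explicit method of any fixed order with $O(1+\sqrt{\lambda L})$ stages achieves any prescribed fraction, less than one, of the decrease of $f$ along the exact flow.

That some method of order one allows steps proportional to $s^2/L$ on convex functions is implicit in the theory of acceleration [Nes83], cf. [SRBD17]. For $c=0$ the inner stages of our method are the limiting form of the methods of Güler [Gül92] and of Kim and Fessler [KF16], and our extremal function adapts a construction of Drori [Dro17]. For $c>0$ we start from the duality used in performance estimation [DT14], [THG17]. The main new step is to read an arbitrary dual certificate as a random walk on the stages, which lets us bound all methods at once. Implicit stages are also solved by a fast explicit optimizer in [AVZ26]. To our knowledge neither (2) nor Theorem 5.2 was known, even for $c=0$.

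## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The *Moreau envelope* and the *prox-operator* of $f:\mathbb R^n\to\mathbb R$ are

$$e_\eta f(x)=\inf_z\Big\{f(z)+\frac1{2\eta}\|z-x\|^2\Big\},\qquad P_\eta f(x)=\operatorname{argmin}_z\Big\{f(z)+\frac1{2\eta}\|z-x\|^2\Big\}.$$

### 2.1. Weakly convex functions

A function $f$ is *$c$-weakly convex* if $f+\frac c2\|\cdot\|^2$ is convex. If $c\ge0$ and $c\eta<1$, then $P_\eta f$ is single-valued, monotone and $\frac1{1-c\eta}$-Lipschitz, and $\nabla e_\eta f=(\mathrm{id}-P_\eta f)/\eta$; see [HLO20, Section 3.1].

**Definition 2.1.** For $c\ge0$ and $L>0$, let $\mathcal F_{c,L}$ consist of the differentiable functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, such that

$$-\frac c2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\quad(x,y\in\mathbb R^n).$$

These are the $c$-weakly convex functions with one-sided $L$-Lipschitz gradient. In particular, $\mathcal F_{L,L}$ consists of all functions with $L$-Lipschitz gradient.

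The next lemma treats a gradient step on $f$ as a proximal step on a function whose Moreau envelope is $f$. It is a form of the known interpolation conditions [THG17], [RGP22]. Given points $y_i$, vectors $g_i$ and numbers $f_i$, put

$$z_i=y_i-g_i,\qquad \varphi_i=f_i-\tfrac12\|g_i\|^2,\qquad C_{ij}=\langle g_i,z_i-z_j\rangle+\tfrac\rho2\|z_i-z_j\|^2. \tag{3}$$

**Lemma 2.2** (Interpolation by Moreau envelopes)**.** *Let $c\ge0$ and $\rho=c/(1+c)$. Then the following hold:*

a) *Let $f\in\mathcal F_{c,\ell}$ with $\ell\le1$, and let $f_i=f(y_i)$, $g_i=\nabla f(y_i)$. Then*

$$f(w)\le\varphi_j+\tfrac12\|w-z_j\|^2-\tfrac{1-\ell}2\|w-y_j\|^2\quad(w\in\mathbb R^n), \tag{4}$$

$$\varphi_i-\varphi_j\le C_{ij}-\tfrac{1-\ell}2\|g_i-g_j+\rho(z_i-z_j)\|^2. \tag{5}$$

b) *If finitely many triples $(y_i,g_i,f_i)$ satisfy $\varphi_i-\varphi_j\le C_{ij}$ for all $i,j$, then some $f\in\mathcal F_{c,1}$ has $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ for all $i$.*

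*Proof.* a) Inequality (4) is the upper bound of Definition 2.1 at $y_j$. Put $u=z_i-z_j$ and $w=y_i-(1-\rho)u$, so that $w-z_j=g_i+\rho u$. The lower bound at $y_i$ reads

$$f(w)\ge\varphi_i+\tfrac12\|g_i\|^2-(1-\rho)\langle g_i,u\rangle-\tfrac c2(1-\rho)^2\|u\|^2.$$

Comparing with (4) and using $\rho^2+c(1-\rho)^2=\rho$ gives (5).

b) The function $\varphi(z)=\max_i\{\varphi_i+\langle g_i,z-z_i\rangle-\frac\rho2\|z-z_i\|^2\}$ is $\rho$-weakly convex, and $\varphi(z_i)=\varphi_i$ by hypothesis. The sum of its $i$th piece and $\frac12\|\cdot-y_i\|^2$ is minimized at $z_i$. Hence $P_1\varphi(y_i)=z_i$, and $f=e_1\varphi$ has the required values and gradients. Since $\mathrm{id}-\nabla f=P_1\varphi$ is monotone and $(1+c)$-Lipschitz, we have $f\in\mathcal F_{c,1}$. □

### 2.2. Explicit discretizations

**Definition 2.3.** An *explicit method with $s$ stages* is given by real numbers $a_{kj}$, $0\le j<k\le s$, with $\sum_ja_{sj}=1$. With time step $\lambda>0$ it maps $x$ to $x^+=y_s$, where

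$$y_k=x-\lambda\sum_{j<k}a_{kj}\nabla f(y_j)\quad(k=0,\dots,s). \tag{6}$$

It is *dissipative on $\mathcal F_{c,L}$ at step $\lambda$* if $f(x^+)\le f(x)$ for all $f\in\mathcal F_{c,L}$ and all $x$.

These are the consistent explicit Runge–Kutta methods. The coefficients may have either sign and may be chosen in terms of $c$ and $L$. Replacing $(f,\lambda)$ by $(f/L,\lambda L)$ changes neither (6) nor $\rho=c/(c+L)$, so we may take $L=1$ in proofs.

## 3. An explicit descent method with long time steps

In this section and the next we use the notation

$$q=\sqrt{2-\rho},\qquad r_1=1,\qquad r_{k+1}=(1-\rho)r_k+q,\qquad \delta_0=0,\qquad \delta_k=1+qr_k\quad(k\ge1).$$

Expanding both sides verifies the identity

$$\langle g,qv-g\rangle+\tfrac\rho2\|qv-g\|^2=\tfrac12\|v\|^2-\tfrac12\|(1-\rho)v-qg\|^2\quad(g,v\in\mathbb R^n). \tag{7}$$

**Lemma 3.1.** *The following hold:*

a) *The sequences $r_k$ and $\delta_k$ are nondecreasing, $r_2\ge q$, $\delta_1\ge2$, $\rho r_k\le q$ and $\rho\delta_k\le2$.*

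b) $\frac12+\sum_{j=1}^{k-1}(\delta_j-\frac\rho2\delta_j^2)=\frac12r_k^2$.

c) $\Lambda_s(\rho)=\delta_1+\dots+\delta_{s-1}+1+r_s$.

*Proof.* a) Use $q\ge1$ and $r_{k+1}-r_k=q-\rho r_k=(q-\rho)(1-\rho)^{k-1}\ge0$.

b) Sum (7) with $g=-1$ and $v=r_j$.

c) If $\rho=0$, then $r_k=1+\sqrt2(k-1)$. Otherwise $r_k=q/\rho-(q/\rho-1)(1-\rho)^{k-1}$. Summation gives (2). □

**Definition 3.2** (The method $\mathcal M_s$)**.** Put $y_0=x$, write $g_k=\frac{\lambda}{\Lambda_s(\rho)}\nabla f(y_k)$, and let $v_1=-g_0$. Compute

$$\begin{aligned} y_k&=y_{k-1}-g_{k-1}+qv_k,\qquad v_{k+1}=(1-\rho)v_k-qg_k\qquad(1\le k<s),\\ x^+=y_s&=y_{s-1}-g_{s-1}+v_s. \end{aligned}$$

If all $g_k$ equal $g$, then $v_k=-r_kg$, and $x^+=x-\Lambda_s(\rho)g$ by Lemma 3.1 c). Hence $\mathcal M_s$ is an explicit method in the sense of Definition 2.3. For $s=1$ it is gradient descent.

**Theorem 3.3** (Descent)**.** *The method $\mathcal M_s$ is dissipative on $\mathcal F_{c,L}$ at every step $\lambda\le\Lambda_s(\rho)/L$. If $\lambda<\Lambda_s(\rho)/L$, there is $\gamma>0$, depending only on $s,c,L,\lambda$, such that*

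$$f(x^+)\le f(x)-\gamma\|\nabla f(x)\|^2\quad(f\in\mathcal F_{c,L}).$$

*In that case, if $f$ is bounded below, the gradients at the iterates tend to zero.*

*Proof.* Put $\ell=\lambda L/\Lambda_s(\rho)\le1$ and $\tilde f=\lambda f/\Lambda_s(\rho)\in\mathcal F_{c/L,\ell}$. Use the notation (3) for $\tilde f$, and let $E_k=\varphi_k+\frac12\|v_{k+1}\|^2$. Then $E_0=\tilde f(x)$. For $1\le k<s$ we have $z_k-z_{k-1}=qv_k-g_k$, so (5) and (7) give

$$E_k\le E_{k-1}-\tfrac{1-\ell}2\|(1-\rho)g_k-g_{k-1}+\rho qv_k\|^2.$$

Since $y_s-z_{s-1}=v_s$, inequality (4) gives $\tilde f(x^+)\le E_{s-1}-\frac{1-\ell}2\|v_s-g_{s-1}\|^2$. Therefore

$$\tilde f(x)-\tilde f(x^+)\ge\frac{1-\ell}2\Big(\sum_{k=1}^{s-1}\|(1-\rho)g_k-g_{k-1}+\rho qv_k\|^2+\|v_s-g_{s-1}\|^2\Big)\ge0.$$

The bracket is a quadratic form in $g_0,\dots,g_{s-1}$ which acts on each coordinate separately. If its first $s-1$ terms vanish, then by induction all $g_k$ and $-v_{k+1}$ are positive multiples of $g_0$. The last term then vanishes only if $g_0=0$. So the form is positive definite, which yields $\gamma$. The final claim follows by summing over the iterations. □

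**Example 3.4.** The table lists admissible values of $\lambda L$, rounded to two decimals.

| $s$ | 1 | 2 | 10 | 20 |
|---|---|---|---|---|
| $s$ equal gradient steps | 2 | 4 | 20 | 40 |
| $\mathcal M_s$ on $\mathcal F_{L,L}$ | 2 | 4.95 | 35.90 | 75.90 |
| $\mathcal M_s$ on $\mathcal F_{0,L}$ | 2 | 5.83 | 108.46 | 416.74 |
| Chebyshev, convex quadratics only | 2 | 8 | 200 | 800 |

## 4. Optimality of the time step

### 4.1. The convex case

For $c=0$ a single function serves for all methods, even if their coefficients are chosen adaptively.

**Proposition 4.1** (An extremal convex function)**.** *Let $N=s-1+\sqrt2$. There is $f\in\mathcal F_{0,1}$ on $\mathbb R^s$ with the following property. Suppose that $y_0=0$, that $y_k\in\operatorname{span}\{\nabla f(y_j):j<k\}$ for $k<s$, and that $x^+=-\sum_{j<s}\lambda_j\nabla f(y_j)$ with $\sum_j\lambda_j=\lambda$. Then*

$$f(x^+)-f(0)\ge(\lambda-N^2)/N.$$

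*Proof.* Put $\omega_0=\omega_s=\sqrt2$ and $\omega_i=1$ for $0<i<s$, so that $\sum_i1/\omega_i=N$. By the Cauchy–Schwarz inequality the matrix $\operatorname{diag}(\omega)-\frac1N\mathbf 1\mathbf 1^T$ is positive semidefinite and singular. It is therefore the Gram matrix of vectors $p_0,\dots,p_s\in\mathbb R^s$.

Put $b_i=-\sum_{j<i}\omega_j$, and let $f$ be the Moreau envelope with parameter 1 of $\max_i\{\langle p_i,\cdot\rangle+b_i\}$. By duality,

$$f(y)=\frac1{2N}+\max_\alpha\sum_{i=0}^s\Big(\alpha_i(\langle p_i,y\rangle+b_i)-\frac{\omega_i}2\alpha_i^2\Big),$$

where $\alpha$ ranges over the unit simplex, and $\nabla f(y)=\sum_i\alpha_ip_i$ at the maximizer.

Let $y\in\operatorname{span}\{p_j:j<k\}$. Then $\langle p_i,y\rangle$ is the same for all $i\ge k$. If the maximizer had $\alpha_i>0$ for some $i>k$, then $b_i-\omega_i\alpha_i<b_k-\omega_k\alpha_k$, and moving weight from $i$ to $k$ would increase the sum. Hence $\nabla f(y)\in\operatorname{conv}\{p_0,\dots,p_k\}$.

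It follows that $f(0)=\frac1{2N}-\frac{\omega_0}2$. By induction, $\nabla f(y_j)\in\operatorname{conv}\{p_0,\dots,p_j\}$ for $j<s$, so that $\langle p_s,x^+\rangle=\lambda/N$. Choosing $\alpha_s=1$ gives $f(x^+)-f(0)\ge\lambda/N+b_s=\lambda/N-N$. □

For $s\ge2$ we have $N^2<s^2+s<2s^2$. Thus neither the first order Chebyshev method nor the first order Legendre method [MBA14], whose linear stability bound is $s^2+s$, is dissipative on convex functions up to its linear bound. No choice of the internal stages can change this.

### 4.2. Flows and walks on the stages

Let $L=1$, and fix an explicit method and a step $\lambda$. For arbitrary vectors $g=(g_0,\dots,g_s)$ put

$$z_k=-g_k-\lambda\sum_{j<k}a_{kj}g_j, \tag{8}$$

and define $C_{ij}$ by (3). A *unit flow* is a family $m_{ij}\ge0$, indexed by $i\ne j$ in $\{0,\dots,s\}$, such that $\sum_j(m_{ij}-m_{ji})=1_{i=s}-1_{i=0}$ for every $i$. Put

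$$Q_m(g)=\sum_{i\ne j}m_{ij}C_{ij}+\tfrac12\|g_s\|^2-\tfrac12\|g_0\|^2.$$

**Lemma 4.2** (Dual certificates)**.** *Suppose that $f(x^+)\le f(x)$ for all $f\in\mathcal F_{c,1}$ on $\mathbb R^{s+1}$ and all $x$. Then for every $\varepsilon>0$ there is a unit flow with all $m_{ij}>0$ such that*

$$Q_m(g)\le\varepsilon\sum_ig_i^2\quad(g_0,\dots,g_s\in\mathbb R).$$

*Proof.* Let $g_0,\dots,g_s\in\mathbb R^{s+1}$, and regard $C_{ij}$ as the cost of the edge from $i$ to $j$. We claim that $\inf_mQ_m(g)\le0$.

If some cycle has negative cost, the infimum is $-\infty$. Otherwise let $\varphi_i$ be the least cost of a path from $i$ to $0$. Then $\varphi_i-\varphi_j\le C_{ij}$. By Lemma 2.2 b) there is $f\in\mathcal F_{c,1}$ with gradient $g_i$ and value $\varphi_i+\frac12\|g_i\|^2$ at $y_i=z_i+g_i$. By (8) these points are the stages of the method started at $x=0$. The unit flow along a cheapest path from $s$ to $0$ gives $Q_m(g)=f(y_s)-f(y_0)\le0$, which proves the claim.

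Now $Q_m(g)$ is affine in $m$ and linear in the Gram matrix $G$ of $g$. The unit flows form a convex set, and the positive semidefinite matrices of trace one form a compact convex set. The minimax theorem [Sio58] gives $\inf_m\max_GQ_m=\max_G\inf_mQ_m\le0$. Choose $m$ with $\max_GQ_m<\varepsilon$, and add a sufficiently small positive constant to every $m_{ij}$. □

A certificate may pass through the stages in any order and may contain cycles. The following inequality handles all such routes.

**Lemma 4.3** (An inequality for walks)**.** *Let $k\ge1$, $A=\{0,\dots,k-1\}$, $t:A\to\mathbb R$ and $\eta\ge0$. Let $Y_0,\dots,Y_T$ be a sequence in $A$ with $Y_T=0$, and let $\sigma_j$ be its first term that is at most $j$. Let $\chi_0,\dots,\chi_T\in\{0,1\}$, and put $\chi_n'=\chi_n1_{t(Y_n)<\max_At}$. Then*

$$\sum_{n=1}^T\big(t(Y_{n-1})-t(Y_n)-\eta\chi_n\big)^2\ge\sum_{j=1}^{k-1}\Big(2\delta_j\big(t(\sigma_j)-t(\sigma_{j-1})\big)-\delta_j^2\Big)+\delta_1^2\chi_0'-2\delta_k\eta\sum_{n=1}^T\chi_n'.$$

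*Proof.* Put $M_n=\min_{l\le n}t(Y_l)$, $J_n=\min_{l\le n}Y_l$ and $b_n=\delta_{J_{n-1}}$. Call $n\ge1$ a *record* if $M_n<M_{n-1}$. For a record we have $t(Y_{n-1})-t(Y_n)\ge M_{n-1}-M_n$ and $\chi_n=\chi_n'$. Since $u^2\ge2b_nu-b_n^2$, the $n$th term on the left is then at least

$$2b_n(M_{n-1}-M_n)-b_n^2-2\delta_k\eta\chi_n'.$$

We sum this bound over the records and discard the other terms.

Let $n_j$ be the first time at which $Y_n<j$. Then $M_{n_j}\le t(\sigma_{j-1})$ and $M_0=t(\sigma_{k-1})$. Because $\delta_j$ is nondecreasing,

$$\begin{aligned}\sum_nb_n(M_{n-1}-M_n)&=\sum_{j=1}^{k-1}(\delta_j-\delta_{j-1})(M_0-M_{n_j})\\&\ge\sum_{j=1}^{k-1}(\delta_j-\delta_{j-1})\big(t(\sigma_{k-1})-t(\sigma_{j-1})\big)=\sum_{j=1}^{k-1}\delta_j\big(t(\sigma_j)-t(\sigma_{j-1})\big).\end{aligned}$$

To each record $n$ assign a state $i_n\in\{Y_0,\dots,Y_{n-1}\}$ with $t(i_n)=M_{n-1}$. These states are distinct, and $b_n\le\delta_{i_n}$ because $i_n\ge J_{n-1}$. A state with $t=M_T$ is never assigned. If $\chi_0'=1$, then a maximizer of $t$ is a second state that is never assigned, and one of these two states is nonzero. Hence the sum of $b_n^2$ over the records is at most $\sum_{j=1}^{k-1}\delta_j^2-\delta_1^2\chi_0'$. □

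### 4.3. The weakly convex case

**Theorem 4.4** (Optimal time step)**.** *Let $s\ge1$, $c\ge0$, $L>0$ and $\lambda>\Lambda_s(\rho)/L$. For every explicit method with $s$ stages there are $f\in\mathcal F_{c,L}$ on $\mathbb R^{s+1}$ and $x\in\mathbb R^{s+1}$ with $f(x^+)>f(x)$. Consequently, $\Lambda_s(\rho)/L$ is the largest step at which some explicit method with $s$ stages is dissipative on $\mathcal F_{c,L}$.*

*Proof.* Take $L=1$, and suppose that at step $\lambda$ the method increases no $f\in\mathcal F_{c,1}$ on $\mathbb R^{s+1}$. We show that $\lambda\le\Lambda_s(\rho)$. Fix $\varepsilon>0$, and let $m$ be the flow from Lemma 4.2. We will evaluate $Q_m$ at one scalar test vector for each stage.

*Step 1: A random walk.* Put $V_i=\sum_jm_{ij}+1_{i=0}$. Consider the Markov chain which starts at $s$, moves from $i$ to $j$ with probability $m_{ij}/V_i$, and stops with probability $1/V_0$ at each visit to $0$. Its length has finite expectation. The numbers $V_i$ satisfy $V_i=1_{i=s}+\sum_jm_{ji}$, so they solve the linear system which determines the expected numbers of visits. Hence $m_{ij}$ is the expected number of moves from $i$ to $j$. We write $\mathbb E_i$ and $\mathbb P_i$ when the chain starts at $i$ instead.

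Let $\sigma_j$ be the first state visited in $\{0,\dots,j\}$, the initial state included. Put

$$t(i)=1+\lambda\sum_{j<i}a_{ij},\qquad d_k=\mathbb E\big[t(\sigma_k)-t(\sigma_{k-1})\big].$$

Then $\sum_{k=1}^sd_k=t(s)-t(0)=\lambda$. Define

$$\xi_k=d_k-\delta_k\quad(k<s),\qquad\xi_s=d_s-1-r_s,\qquad S_k=\sum_{j=1}^k(1-\rho\delta_j)\xi_j.$$

By Lemma 3.1 c), $\sum_k\xi_k=\lambda-\Lambda_s(\rho)$.

For $z\in\mathbb R^{s+1}$ put $(\mathcal Lz)_i=\sum_jm_{ij}(z_i-z_j)$. Since $m$ is a unit flow,

$$\sum_i(\mathcal Lz)_i=z_s-z_0,\qquad W(z):=\sum_{i\ne j}m_{ij}(z_i-z_j)^2=2\sum_iz_i(\mathcal Lz)_i-z_s^2+z_0^2. \tag{9}$$

*Step 2: The test vectors.* Fix $1\le k\le s$ and $\eta\ge0$. Let $Y_0,\dots,Y_T$ be the successive visits of the chain to $A=\{0,\dots,k-1\}$. Let $\chi_n$ indicate whether $k$ is visited between $Y_{n-1}$ and $Y_n$, and let $\chi_0$ indicate whether it is visited before $Y_0$. Put

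$$\pi=\mathbb E\chi_0,\qquad D=\mathbb E\sum_{n=0}^T\chi_n,\qquad\bar t=\mathbb E_k\,t(\sigma_{k-1}),\qquad\nu=\mathbb P_k\big(t(\sigma_{k-1})<\max_At\big).$$

Then $0<\pi\le\min\{1,D\}$. The strong Markov property, applied at the first visit to $k$ in each segment, gives

$$d_k=\pi(t(k)-\bar t),\qquad\mathbb E\sum_{n=0}^T\chi_nt(Y_n)=D\bar t,\qquad\mathbb E\chi_0'=\nu\pi,\qquad\mathbb E\sum_{n=1}^T\chi_n'=\nu(D-\pi). \tag{10}$$

Define

$$z_i=\mathbb E_i\big[t(\sigma_{k-1})+\eta1_{\sigma_k=k}\big],$$

and let $g$ solve the triangular system (8). We have $z_i=t(i)$ for $i<k$, and $z_k=\bar t+\eta$. Hence

$$g_i=-1\quad(i<k),\qquad g_k=-1+t(k)-\bar t-\eta.$$

Conditioning on the first move gives $(\mathcal Lz)_i=0$ for $i>k$, and

$$(\mathcal Lz)_k=\eta\sum_jm_{kj}\,\mathbb P_j(\sigma_k\ne k)=D\eta.$$

The last equality holds because the sum is the expected number of visits to $k$ that are the last in their segment. Moreover $z_s-z_0=\sum_{j<k}d_j+\pi\eta$. So (9) yields

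$$\sum_ig_i(\mathcal Lz)_i=-\sum_{j<k}d_j-\pi\eta+D\eta\,(t(k)-\bar t-\eta). \tag{11}$$

The values $g_i$ with $i>k$, over which we have no control, have dropped out.

*Step 3: The quadratic term.* Put $\zeta_n=t(Y_n)+\eta\chi_n$. Since $t(Y_T)=z_0$,

$$\sum_{n=1}^T(t(Y_{n-1})-\zeta_n)^2=2\sum_{n=1}^Tt(Y_{n-1})\big(t(Y_{n-1})-\zeta_n\big)+\sum_{n=0}^T\big(\zeta_n^2-t(Y_n)^2\big)-\zeta_0^2+z_0^2.$$

Given the past and that the chain moves from $Y_{n-1}$ to $j$, the expectation of $\zeta_n$ is $z_j$. Hence the first term on the right has expectation $2\sum_{i<k}z_i(\mathcal Lz)_i$. By (10), the second has expectation $D(2\eta\bar t+\eta^2)$. Also $\mathbb E\zeta_0^2\ge(\mathbb E\zeta_0)^2=z_s^2$. Comparing with (9), where $z_k(\mathcal Lz)_k=D\eta(\bar t+\eta)$, we find

$$W(z)\ge D\eta^2+\mathbb E\sum_{n=1}^T(t(Y_{n-1})-\zeta_n)^2.$$

Lemma 4.3 and (10) now give

$$W(z)\ge D\eta^2+\sum_{j<k}(2\delta_jd_j-\delta_j^2)+\nu\big(\delta_1^2\pi-2\delta_k\eta(D-\pi)\big).$$

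We insert this and (11) into $Q_m(g)=\sum_ig_i(\mathcal Lz)_i+\frac\rho2W(z)+\frac12g_s^2-\frac12$. By Lemma 3.1 b), the result is

$$Q_m(g)\ge-\tfrac12r_k^2-S_{k-1}+\tfrac12g_s^2+D\eta(t(k)-\bar t)-\pi\eta-\tfrac{q^2}2D\eta^2-R, \tag{12}$$

where $R=\rho\nu\big(\delta_k\eta(D-\pi)-\frac12\delta_1^2\pi\big)$.

*Step 4: The choice of $\eta$.* Put $\eta_k=r_k/q$ for $k<s$, and $\eta_s=r_s$. We claim that some $\eta\in[0,\eta_k]$ gives

$$Q_m(g)\ge\eta_k\xi_k-S_{k-1}. \tag{13}$$

For $k=s$ take $\eta=0$. Then $R\le0$, $\pi=1$ and $g_s=d_s-1=r_s+\xi_s$. So (13) follows from (12).

For $k<s$ take $\eta=\eta_k\pi/D$, and put $w=\pi^2/D\le\pi$. Since $q^2\eta_k=\delta_k-1$,

$$D\eta(t(k)-\bar t)=\eta_kd_k,\qquad\tfrac12r_k^2=\eta_k\frac{\delta_k-1}2,\qquad\pi\eta+\tfrac{q^2}2D\eta^2=w\eta_k\frac{\delta_k+1}2.$$

Thus (13) follows from (12) once we show that

$$R=\rho\nu\big(\delta_k\eta_k(\pi-w)-\tfrac12\delta_1^2\pi\big)\le(1-w)\eta_k\frac{\delta_k+1}2.$$

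This is immediate if $\rho\le\frac12$. If $\rho>\frac12$, Lemma 3.1 a) gives $\delta_k\eta_k\le2/\rho^2\le8$, and so $\frac12\delta_1^2\pi\ge2\pi\ge\frac14\delta_k\eta_k(\pi-w)$. Therefore

$$R\le\tfrac34\rho\delta_k\eta_k(1-w)\le\tfrac32\eta_k(1-w),$$

which suffices because $\delta_k\ge2$.

The test vectors satisfy $|z_i|\le\max_j|t(j)|+\eta_k$, and the system (8) does not involve $m$. Hence Lemma 4.2 and (13) give a constant $K$, independent of $\varepsilon$, with

$$\eta_k\xi_k-S_{k-1}\le K\varepsilon\quad(k=1,\dots,s). \tag{14}$$

*Step 5: Summation.* Define $\mu_s,\dots,\mu_1$ recursively by

$$\mu_k\eta_k=1+(1-\rho\delta_k)\sum_{j>k}\mu_j.$$

These numbers depend only on $s$ and $\rho$, and they are nonnegative. Indeed $\mu_s>0$, and if $k\ge2$ and $\mu_k,\dots,\mu_s\ge0$, then

$$\mu_{k-1}\eta_{k-1}\ge1+(1-\rho\delta_k)\sum_{j\ge k}\mu_j=\mu_k(\eta_k+1-\rho\delta_k)\ge0.$$

Here we used $\delta_{k-1}\le\delta_k$, $\eta_k\ge1$ and $\rho\delta_k\le2$. Multiplying (14) by $\mu_k$ and summing gives

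$$\lambda-\Lambda_s(\rho)=\sum_k\xi_k=\sum_k\mu_k(\eta_k\xi_k-S_{k-1})\le K\varepsilon\sum_k\mu_k.$$

Letting $\varepsilon\to0$ proves the first assertion. The second follows with Theorem 3.3. □

## 5. Descent methods of higher order

An explicit method has *order $p$* if, when $-\lambda\nabla f$ in (6) is replaced by $hV$ for a smooth vector field $V$, its output differs from the time-$h$ flow of $V$ by $O(h^{p+1})$. We call this the *smooth setting*. All $O$-terms below refer to it and are locally uniform in the starting point.

We first build an explicit substitute for the prox-operator which is accurate both for stiff functions and in the smooth setting.

**Lemma 5.1** (An explicit prox-operator)**.** *Let $p\in\mathbb N$, $\kappa\ge1$, $0<\eta\le\frac12$ and $0<\alpha\le\frac13$. There is a map $T_\eta$, computed by fixed affine combinations and at most $5(p+1)\sqrt\kappa/\alpha$ gradient steps, such that the following hold:*

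a) *For $f\in\mathcal F_{1,\kappa}$ and $P=P_\eta f$,*

$$\|T_\eta w-Pw\|\le\alpha\|w-Pw\|,\qquad f(T_\eta w)\le e_\eta f(w)+\tfrac1\eta\|w-Pw\|^2.$$

b) *In the smooth setting, $T_\eta w=y^*+O(h^{p+1})$, where $y^*=w+\eta hV(y^*)$ is the implicit Euler step. Moreover $T_\eta-\mathrm{id}$ has local Lipschitz constant $O(h)$.*

*Proof.* The function $F=f+\frac1{2\eta}\|\cdot-w\|^2$ is $\frac1{2\eta}$-strongly convex, its gradient is Lipschitz with constant $L_F=2\kappa/\eta$, and its minimizer is $y^*=Pw$. Let $Ay$ be the result of $l=\lceil4\sqrt\kappa/\alpha\rceil$ iterations of Nesterov's method on $F$, started at $y$ with step $1/L_F$. By [BT09, Theorem 4.4],

$$F(Ay)-F(y^*)\le\frac{2L_F}{(l+1)^2}\|y-y^*\|^2\le\frac{\alpha^2}{4\eta}\|y-y^*\|^2.$$

Strong convexity then gives $\|Ay-y^*\|\le\alpha\|y-y^*\|$.

For $f=0$ we have $Ay-w=r(y-w)$ with a constant $r$, and $|r|\le\alpha$. With this constant, put $B=(A-r\,\mathrm{id})/(1-r)$ and $T_\eta w=AB^pw$. Then

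$$\|By-y^*\|\le\frac{2\alpha}{1-\alpha}\|y-y^*\|\le\|y-y^*\|,$$

and a) follows.

In the smooth setting, $y^*$ is still a fixed point of $A$ and $B$, and $y^*-w=O(h)$. Both maps are smooth in $(y,w,h)$, and $By=w$ for all $y$ when $h=0$. So $B$ has local Lipschitz constant $O(h)$ in $y$, which gives the first claim of b). The second holds because $T_\eta=\mathrm{id}$ when $h=0$. □

**Theorem 5.2** (Descent at every order)**.** *For $p\in\mathbb N$ and $\varepsilon\in(0,1)$ there is a constant $K=K(p,\varepsilon)$ with the following property. For every $\kappa\ge1$ there is an explicit method of order $p$, with at most $K\sqrt\kappa$ stages, such that*

$$f(x)-f(x^+)\ge(1-\varepsilon)\big(f(x)-f(X(\lambda))\big)$$

*whenever $f\in\mathcal F_{c,L}$, $\lambda L\le\kappa$ and $\lambda c\le1$. Here $X$ solves (GF) with $X(0)=x$.*

By Proposition 4.1, any such method needs at least $\sqrt\kappa+1-\sqrt2$ stages.

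*Proof.* Replacing $f$ by $\lambda f$, we may assume $\lambda=1$ and $f\in\mathcal F_{1,\kappa}$. Put

$$U=X(1),\qquad E=f(x)-f(U)=\int_0^1\|\dot X\|^2\,dt.$$

Weak convexity implies that $e^{-t}\|\dot X(t)\|$ is nonincreasing, so $\|\nabla f(U)\|\le e\sqrt E$. For $\eta\le\frac12$ the map $P_\eta f$ is 2-Lipschitz and sends $U+\eta\nabla f(U)$ to $U$. Hence

$$\|w-P_\eta f(w)\|\le3\|w-U\|+2e\eta\sqrt E\quad(w\in\mathbb R^n). \tag{15}$$

Let $M\ge6$ be an integer, to be chosen at the end, and use Lemma 5.1 with $\alpha=3^{-pM}/M$. The letter $C$ denotes constants which depend only on $p$.

*Step 1: Proximal steps.* We use a version of the standard error estimate for the implicit Euler method, cf. [NSV00]. Let $M\le m\le pM$ and $\tau=1/m$. Put $X_k=X(k\tau)$, $U_k=(P_\tau f)^k(x)$ and $u_k=X_k-U_k$. Let $\ell_k$ be the length of $X$ on $[(k-1)\tau,k\tau]$, so that $\sum_k\ell_k^2\le\tau E$. On this interval, weak convexity and $f(X(t))\ge f(X_k)$ give

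$$\frac{d}{dt}\tfrac12\|X(t)-U_k\|^2\le f(U_k)-f(X_k)+\|u_k\|^2+\ell_k^2.$$

Integrating, we obtain

$$\langle X_k-X_{k-1},u_k\rangle\le\tau\big(f(U_k)-f(X_k)\big)+\tau\|u_k\|^2+\ell_k^2.$$

Since $U_{k-1}-U_k=\tau\nabla f(U_k)$, we also have

$$\langle U_{k-1}-U_k,u_k\rangle\le\tau\big(f(X_k)-f(U_k)\big)+\tfrac\tau2\|u_k\|^2.$$

Adding these gives $(1-3\tau)\|u_k\|^2\le\|u_{k-1}\|^2+2\ell_k^2$. Hence $\|u_k\|^2\le CE/M$ and $\|U_k-U_{k-1}\|\le C\sqrt E$ for $k\le m$.

By Lemma 5.1 a), the distances $\Delta_k=\|T_\tau^kx-U_k\|$ satisfy

$$\Delta_k\le2\Delta_{k-1}+\alpha\big(3\Delta_{k-1}+\|U_k-U_{k-1}\|\big)\le3\Delta_{k-1}+C\alpha\sqrt E.$$

The choice of $\alpha$ therefore gives $\|T_{1/m}^mx-U\|\le C\sqrt{E/M}$.

*Step 2: Extrapolation.* Let $b_1,\dots,b_p$ satisfy $\sum_jb_j=1$ and $\sum_jb_jj^{-l}=0$ for $1\le l<p$. These weights do not depend on $M$. Put

$$\hat x=\sum_{j=1}^pb_j\,T_{1/(jM)}^{jM}x.$$

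With exact implicit Euler steps this is Richardson extrapolation, which has order $p$ [HNW93, Section II.9]. By Lemma 5.1 b), $\hat x$ has order $p$ too. Step 1 gives $\|\hat x-U\|\le C\sqrt{E/M}$.

*Step 3: Restoring descent.* The value $f(\hat x)$ may be large. Let $\eta=M^{-1/2}$, and define

$$w_0=\hat x,\qquad w_{j+1}=w_j+\hat x-T_\eta w_j,\qquad x^+=T_\eta w_p.$$

In the smooth setting $\hat x-T_\eta w_0=O(h)$, and

$$\hat x-T_\eta w_{j+1}=(T_\eta-\mathrm{id})w_j-(T_\eta-\mathrm{id})w_{j+1}=O\big(h\|\hat x-T_\eta w_j\|\big).$$

Thus $x^+=\hat x+O(h^{p+1})$. Only fixed affine combinations and gradient steps have been used, so $x\mapsto x^+$ is an explicit method of order $p$.

For $f\in\mathcal F_{1,\kappa}$, Lemma 5.1 a) gives

$$\|w_{j+1}-U\|\le\|\hat x-U\|+2\|w_j-P_\eta f(w_j)\|.$$

By (15) and induction, $\|w_p-U\|$ and $\|w_p-P_\eta f(w_p)\|$ are at most $C\eta\sqrt E$. Therefore

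$$f(x^+)\le f(U)+\frac1{2\eta}\|w_p-U\|^2+\frac1\eta\|w_p-P_\eta f(w_p)\|^2\le f(U)+C\eta E.$$

Choose $M$ so large that $C\eta\le\varepsilon$. Then $M$ and $\alpha$ depend only on $p$ and $\varepsilon$, and the number of stages is at most $K\sqrt\kappa$. □

**Remark 5.3** (The faster rate)**.** Let $0<c\le L$, and take $\lambda=1/c$, $\kappa=L/c$ and $\varepsilon=\frac12$. Apply (15) with $w=x$ and $\eta=\frac12$, using $\|x-U\|\le\sqrt E$. Undoing the scaling gives

$$f(x^+)\le f(x)-\frac1{288c}\|\nabla e_{1/(2c)}f(x)\|^2.$$

If $f$ is bounded below, some iterate therefore satisfies $\|\nabla e_{1/(2c)}f\|\le\delta$ within

$$O\Big(\sqrt{L/c}+\sqrt{Lc}\,\big(f(x^0)-\inf f\big)\,\delta^{-2}\Big)$$

gradient evaluations. The factor $\sqrt{Lc}$ is familiar from accelerated proximal methods [CDHS18]. Here it is achieved by a fixed Runge–Kutta method of arbitrary order which never increases $f$ from one step to the next.

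## 6. Final remarks

We found the exact time step restriction for descent of explicit Runge–Kutta methods on $\mathcal F_{c,L}$, together with a method which attains it. We also showed that, in the range $c\lambda\le1$, steps growing like the square of the number of stages are available at every order.

Theorems 3.3 and 4.4 concern descent and make no claim about accuracy at the maximal step. For $c>0$ the lower bound covers methods with fixed coefficients and uses dimension $s+1$. The constants in Theorem 5.2 are large, and we have not determined the optimal restriction at any order $p\ge2$. All gradients in this paper are exact.

## References

[AVZ26] I. Almuslimani, G. Vilmart, and K. Zygalakis. Explicit stabilized implementation of singly diagonally implicit Runge–Kutta methods. *arXiv:2607.07497*, 2026.

[BT09] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

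[CDHS18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 28(2):1751–1772, 2018.

[Dro17] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39:1–16, 2017.

[DT14] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

[EVVZ21] A. Eftekhari, B. Vandereycken, G. Vilmart, and K. C. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. *BIT*, 61:119–139, 2021.

[Gül92] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2(4):649–664, 1992.

[HL14] E. Hairer and C. Lubich. Energy-diminishing integration of gradient systems. *IMA J. Numer. Anal.*, 34(2):452–461, 2014.

[HLO20] T. Hoheisel, M. Laborde, and A. Oberman. A regularization interpretation of the proximal point method for weakly convex functions. *J. Dyn. Games*, 7(1):79–96, 2020.

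[HNW93] E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, second edition, 1993.

[HW96] E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*. Springer, second edition, 1996.

[KF16] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159:81–107, 2016.

[MBA14] C. D. Meyer, D. S. Balsara, and T. D. Aslam. A stabilized Runge–Kutta–Legendre method for explicit super-time-stepping of parabolic and mixed equations. *J. Comput. Phys.*, 257:594–626, 2014.

[Nes83] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27:372–376, 1983.

[NSV00] R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53(5):525–589, 2000.

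[RGP22] T. Rotaru, F. Glineur, and P. Patrinos. Tight convergence rates of the gradient method on smooth hypoconvex functions. *arXiv:2203.00775*, 2022.

[Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[SRBD17] D. Scieur, V. Roulet, F. Bach, and A. d'Aspremont. Integration methods and accelerated optimization algorithms. *arXiv:1702.06751*, 2017.

[SZ20] J. M. Sanz-Serna and K. C. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. *SIAM J. Numer. Anal.*, 58(4):2079–2092, 2020.

[TAB26] Z. Tan, T. D. Aslam, and A. L. Bertozzi. Fully explicit stabilized Runge–Kutta methods for Allen–Cahn and Cahn–Hilliard dynamics. *arXiv:2611.16238*, 2026.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

[ZEG20] A. Zaitzeff, S. Esedoḡlu, and K. Garikipati. Variational extrapolation of implicit schemes for general gradient flows. *SIAM J. Numer. Anal.*, 58(5):2799–2817, 2020.
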